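# On the Limits of Graph-Aware Initialization for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-aware initializations such as Virgo (Li et al., 2023) read the whole input graph in order to keep the variance of a Graph Convolutional Network (GCN) steady across layers. We determine how much such methods can gain, and how much of the graph they must read. We study bias-free ReLU GCNs with self-loops and symmetric normalization, whose features are bounded and positively aligned with a common direction. Variance means the second moment averaged over nodes, neurons and weights. For depth $L$, $n$ nodes and average degree at most $\Delta$, let
$$\Gamma_L=\min\{n^{2L/(6L+1)},\ \Delta^{2L/(2L+1)}\}.$$
For fixed depth and alignment we prove three tight worst-case bounds. First, Kaiming initialization loses a factor $\Theta(\Gamma_L)$ of forward variance. Second, $\Theta(\Gamma_L)$ queries to the input are necessary and sufficient to hold every forward variance within a fixed factor $K>1$ of one. This lower bound applies to arbitrary weight distributions, even if all degrees are given for free. Third, for independent Gaussian weights, equal widths of at least $\log_2(2L)$ and a pooled random readout, the best achievable product of forward and backward instability is $\Theta(\Gamma_{\lfloor L/2\rfloor})$. All results hold at finite width.

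## 1 Introduction

Graph Neural Networks (GNNs) learn node representations by alternating neighborhood aggregation with weight matrices shared by all nodes (Kipf & Welling, 2017; Hamilton et al., 2017). These matrices are usually initialized by the *Xavier* or *Kaiming* rule (Glorot & Bengio, 2010; He et al., 2015). Both rules were designed to preserve variance in networks that have no input graph.

Li et al. (2023) observed that aggregation changes the variance as well. Assuming, among other things, that messages on different paths are perfectly correlated, they expressed the forward and backward variances of a GCN through powers of the normalized adjacency matrix. Their method, Virgo, cancels these factors using one pass over all edges per layer. It has a forward version and a backward version. For a dataset too large to process at once, they sampled part of it and still obtained good results.

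This leaves open how far the approach can go. How large can the correction to Kaiming initialization be? Can it be found from the degrees, or from a small sample? Can the two versions be merged? We show that the worst-case answer to all three questions is governed by the quantity $\Gamma_L$ above. Without a sparsity constraint, $\Gamma_L$ equals $n^{2/7},n^{4/13},n^{6/19},\dots$ for $L=1,2,3,\dots$, and it never exceeds $n^{1/3}$.

For bias-free ReLU GCNs with $\beta$-aligned features (Section 2.1), our contributions are as follows.

- We prove that Kaiming initialization keeps the forward variance in $[\beta^2/\Gamma_L,1]$, and we construct graphs on which it falls to $O(1/\Gamma_L)$ (Theorem 3.3).
- We prove that no choice of Gaussian weight variances stabilizes both passes on all graphs. For equal widths of at least $\log_2(2L)$ and a pooled random readout, we find the optimal trade-off up to factors depending on $L$ and $\beta$ (Theorem 3.4).
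- We give an initializer that stabilizes the forward variance of the nonlinear network to within $1+\varepsilon$ using $O_{L,\varepsilon,\beta}(\Gamma_L)$ queries (Theorem 4.2). Virgo has no such guarantee even after reading the whole graph.
- We prove that every initializer needs $\Omega(\Gamma_L/K^2)-1$ queries to stabilize the forward variance within a factor $K$, whatever weights it outputs (Theorem 5.1). For fixed $L$ and $\beta$, this trade-off is attained (Theorem 4.1).

## 2 Preliminaries

This section fixes the model and the meaning of initialization. Table 1 lists the recurring symbols.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\mathbb N(i)$, $d_i$ | Node $i$ together with its neighbors, and the size of this set |
| $\widetilde A$ | $\widetilde A_{ij}=(d_id_j)^{-1/2}$ for $j\in\mathbb N(i)$, and $0$ otherwise |
| $\mathcal G(n,\Delta)$ | Simple undirected $n$-node graphs with $\frac1n\sum_i d_i\le\Delta$, where $\Delta\ge1$ |
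| $a_l$, $s_l$ | $a_l=\widetilde A^l\mathbf 1$ and $s_l=\frac1n\sum_i a_l(i)^2$ |
| $\Gamma_L$ | $\min\{n^{2L/(6L+1)},\Delta^{2L/(2L+1)}\}$ |
| $F_l$, $B_l$ | Forward and backward variance at layer $l$ |

### 2.1 Graph Convolutional Networks

Given row vectors $h_i^0=x_i\in\mathbb R^{m_0}$ and matrices $W^l\in\mathbb R^{m_l\times m_{l+1}}$, the network computes
$$z_i^l=\sum_j\widetilde A_{ij}h_j^l,\qquad h_i^{l+1}=\sigma(z_i^lW^l),\qquad 0\le l<L,$$
where $\sigma$ is ReLU. The matrix $\widetilde A$ has operator norm one and fixes the vector $\sqrt d=(\sqrt{d_i})_i$. In particular, $1=s_0\ge s_1\ge\cdots>0$.

For vectors indexed by $m$ neurons we use $\langle y,z\rangle=\frac1m\sum_r y_rz_r$ and $|y|^2=\langle y,y\rangle$. For vectors indexed by nodes, $\|\cdot\|$ is the Euclidean norm.

The features are **$\beta$-aligned**, where $0<\beta\le1$, if there is a vector $e$ with $|e|=1$ such that $|x_i|\le1$ and $\langle x_i,e\rangle\ge\beta$ for all $i$. For example, nonnegative features scaled to $|x_i|=1$ are $m_0^{-1/2}$-aligned. The features are **constant** if all $x_i$ equal one vector $x$ with $|x|=1$, in which case $\beta=1$.

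As in He et al. (2015), we measure variance by the second moment. The **forward** and **backward variances** are
$$F_l=\frac1n\sum_i\mathbb E|h_i^l|^2,\qquad B_l=\frac1n\sum_i\mathbb E\Big|\frac{\partial f}{\partial h_i^l}\Big|^2 .$$
Here $f=\sum_i h_i^Lv^\top$ is a pooled readout with an independent standard Gaussian vector $v$, and backpropagation uses $\sigma'(0)=0$. Every node thus receives the same output gradient. This is the case that produces the factor $[\widetilde A^{L-l}\mathbf 1]_i^2$ in the backward formula of Li et al.

### 2.2 Initializations and Initializers

An **initialization** is any probability distribution on $(W^0,\dots,W^{L-1})$, possibly a point mass. It is **$K$-stable** if $1/K\le F_l\le K$ for $1\le l\le L$.

An initialization is **Gaussian** if all entries are independent centered Gaussians, with one variance $\mathrm{var}(w^l)>0$ per layer. We describe it by its cumulative gains
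$$c_0=1,\qquad c_{l+1}=c_l\,m_l\,\mathrm{var}(w^l)/2 .$$
Every positive sequence $c_1,\dots,c_L$ can be realized. Kaiming initialization is $c_l=1$. When the widths are equal and all nodes have the same nonzero feature mean, VirgoFor amounts to $c_l=1/s_l$ and VirgoBack to $c_l=s_{L-l}/s_L$, up to the indexing of layers.

An **initializer** is a randomized algorithm that outputs an initialization. It knows $n,\Delta,L,\beta$ and the widths. With one **query** it may obtain the degree of a node, a specified entry of a node's adjacency list, or a node's feature vector.

## 3 Forward and Backward Variance

We first reduce both variances to the numbers $s_l$, and then find how small these numbers can be. All proofs are in Appendix A.

### 3.1 Reduction to Walk Weights

The next two lemmas take the place of the assumptions on propagation paths in Li et al.

**Lemma 3.1.** *For $\beta$-aligned features and a Gaussian initialization,*
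$$\beta^2c_l\,a_l(i)^2\le\mathbb E|h_i^l|^2\le c_l\,a_l(i)^2,$$
*and hence $\beta^2c_ls_l\le F_l\le c_ls_l$. For constant features and arbitrary weights, $h_i^l=a_l(i)\varphi_l$, where $\varphi_l$ does not depend on the graph.*

**Lemma 3.2.** *Let all widths equal $m\ge\log_2(2L)$. For $\beta$-aligned features and a Gaussian initialization,*
$$2^{-L-2}\le\frac{B_l}{s_{L-l}\,c_L/c_l}\le1 .$$
*For constant features, the lower bound improves to $1/2$.*

### 3.2 The Worst Graph for Kaiming Initialization

Two effects protect the variance. A node of low degree keeps part of its signal through its self-loop. If most degrees are high, then $\mathbf 1$ has a large component along the fixed vector $\sqrt d$. The worst graph balances these effects by attaching many nodes of degree about $\Gamma_L^{1/(2L)}$ to a small core of much higher degree.

**Theorem 3.3.** *For all $n,\Delta$ and $L\ge1$,*
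$$\frac1{\Gamma_L}\le\min_{G\in\mathcal G(n,\Delta)}s_L(G)\le\frac{225}{\Gamma_L}.$$
*Hence Kaiming initialization satisfies $\beta^2/\Gamma_L\le F_l\le1$ for $l\le L$ on every graph in $\mathcal G(n,\Delta)$ with $\beta$-aligned features. On some such graph with constant features, it has $F_L\le225/\Gamma_L$.*

The constants do not depend on the depth. So, for aligned features, graph structure costs Kaiming initialization at most a factor $\min\{n^{1/3},\Delta\}$ at any depth, beyond the factor $\beta^{-2}$ due to the features.

### 3.3 Stabilizing Both Passes

For Gaussian initializations, $F_lB_l$ is comparable to $c_Ls_ls_{L-l}$. The weight variances cannot change how this expression depends on $l$. Write $\operatorname{osc}(F)=\max_{0\le l\le L}F_l/\min_{0\le l\le L}F_l$, and similarly for $B$.

**Theorem 3.4.** *Let $L\ge2$ and $k=\lfloor L/2\rfloor$, and let all widths equal $m\ge\log_2(2L)$.*

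*(a) There is a graph in $\mathcal G(n,\Delta)$, with constant features, on which every Gaussian initialization satisfies*
$$\operatorname{osc}(F)\operatorname{osc}(B)\ge10^{-6}\,\Gamma_k .$$

*(b) Let $\theta\in[0,1]$. On every graph in $\mathcal G(n,\Delta)$ with $\beta$-aligned features, the gains $c_l=(1/s_l)^{1-\theta}(s_{L-l}/s_L)^{\theta}$ give*
$$\operatorname{osc}(F)\le\beta^{-2}\Gamma_k^{\theta},\qquad \operatorname{osc}(B)\le2^{L+2}\Gamma_k^{1-\theta}.$$

In a feedforward network, the forward and backward Kaiming rules agree once the widths are equal. In a two-layer GCN, the graph alone can force a conflict of order $n^{2/7}$. For fixed $L$ and $\beta$, geometric interpolation between VirgoFor and VirgoBack is an optimal worst-case compromise among Gaussian initializations.

## 4 Proposed Sampling Initialization

We now estimate the gains without reading the whole graph. A *random walk* moves from $i$ to a uniform element of $\mathbb N(i)$. If a walk of length $2l$ starts at a uniform node $i$ and ends at $j$, we record
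$$Y_l=\frac{2\sqrt{d_id_j}}{d_i+d_j}\in(0,1]. \tag{1}$$
This variable has mean $s_l$. Since $s_l\ge1/\Gamma_L$, about $\Gamma_L$ walks suffice to estimate it. Fewer walks still confine $s_l$ to an interval, and we aim at the geometric midpoint of that interval.

**Theorem 4.1.** *For every integer $N\ge1$ there is an initializer that makes at most $5LN$ queries and has the following property. On every graph in $\mathcal G(n,\Delta)$ with $\beta$-aligned features, with probability at least $2/3$, it outputs a $K$-stable Gaussian initialization with*
$$K=\beta^{-1}\sqrt{3+6L\,\Gamma_L/N}.$$

The factor $\beta^{-1}$ cannot be avoided by a rule that, like Virgo, is a function of the graph and the nodes' feature means. Take a complete graph with one-hot features scaled to $|x_i|=1$, so that $\beta=m_0^{-1/2}$. If all nodes have the same feature, then $F_1=c_1$. If the $m_0$ features are equally frequent, then $F_1=\beta^2c_1$. The feature means agree in the two cases, so one of them has $K\ge1/\beta$.

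To remove this factor, we evaluate the nonlinear network on small sampled computation trees. Uniform neighbor sampling can miss the few low-degree neighbors that supply most of a node's signal. We therefore choose each tree vertex by importance resampling among $O(\Gamma_L)$ walks. These costs add over the tree, so the total remains linear in $\Gamma_L$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$ there is an initializer that makes at most*
$$\big(2L/(\varepsilon\beta)\big)^{O(L)}\;\Gamma_L$$
*queries and has the following property. On every graph in $\mathcal G(n,\Delta)$ with $\beta$-aligned features, and for all widths, with probability at least $2/3$ it outputs a $(1+\varepsilon)$-stable Gaussian initialization.*

Both proofs use the graph class only through the bound $s_L\ge1/\Gamma_L$. For a disjoint union, $s_L$ is a weighted average of its values on the components. Hence, for a dataset of graphs with at most $n_0$ nodes each, one may replace $\Gamma_L$ by $n_0^{2L/(6L+1)}$, however many graphs there are. This is the setting in which Li et al. used sampling.

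## 5 A Lower Bound for All Initializers

The graph of Theorem 3.3 can be rewired in a few hidden places so that the variance grows substantially while no degree changes. An initializer that misses these places cannot choose the right scale.

**Theorem 5.1.** *Suppose an initializer makes at most $q$ queries. Suppose that on every graph in $\mathcal G(n,\Delta)$ with constant features it outputs a $K$-stable initialization with probability at least $2/3$. Then*
$$K^2(q+1)\ge\Gamma_L/4200 .$$
*This remains true if all degrees are given for free, and if adjacency tests and uniform edge samples are also allowed as queries.*

The weights here may be orthogonal, correlated, deterministic, or trained on the part of the graph that was read. For fixed $L$ and $\beta$, the best worst-case stability with $q$ queries is therefore
$$K=\Theta\Big(1+\sqrt{\Gamma_L/(q+1)}\Big).$$
The upper bound is Theorem 4.1 when $q\ge5L$. For smaller $q$, use $c_1=\dots=c_L=\sqrt{\Gamma_L}/\beta$, which needs no queries and is $\sqrt{\Gamma_L}/\beta$-stable. In particular, knowing the whole degree sequence improves on this blind rule by only a constant factor in the worst case.

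## 6 Related Work

Our results connect initialization methods with sublinear graph algorithms.

**Initialization methods.** The closest work is Li et al. (2023), from which we take the model and the quantities $a_l$ and $s_l$. DeZoort & Hanin (2023) show at finite width that rescaling Kaiming initialization by the top eigenvalue of the aggregation operator prevents exponential growth or decay in depth. For $\widetilde A$ their rule is Kaiming initialization, and Theorem 3.3 gives its sharp remaining loss on aligned features. Other rules use degree statistics (Jaiswal et al., 2022; Luan, 2023; Kelesis et al., 2024). Mishkin & Matas (2016) normalize variances measured in a forward pass. Wang et al. (2025) optimize layerwise variances for forward and backward stability together; Theorem 3.4 limits any such search in our setting. Keriven (2025) studies the smoothing of backpropagated errors at large depth. Lemmas 3.1 and 3.2 adapt the sign-symmetry calculation of He et al. (2015) and the path expansion used by Xu et al. (2018) and Li et al. We know of no earlier query lower bound for GNN initialization.

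**Sublinear graph algorithms.** Feige (2006), Goldreich & Ron (2008), Gonen et al. (2011) and Eden et al. (2017) estimate degree moments from few queries, and prove lower bounds by hiding a small dense subgraph. We follow this strategy, but hide sparse components and preserve every degree. Estimator (1) applies the balance heuristic of Veach & Guibas (1995) to the two directions of a walk. Sampled computation trees appear in Hamilton et al. (2017). Sato et al. (2022) use them to approximate a node's embedding in constant time, with a restriction on degree ratios in the GCN case. Theorem 4.2 needs no such restriction, and its resampling step is that of Rubin (1987). Inequality (4) below is a special case of the mixed-norm inequality of Littlewood (1930).

## 7 Conclusion

For bias-free ReLU GCNs with aligned features, $\Gamma_L$ measures both the forward variance that Kaiming initialization can lose and the number of queries needed to restore it. The same quantity at half the depth measures the conflict between forward and backward stability.

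Three limitations remain. (i) Our guarantees concern expected variance at initialization, and do not address individual weight draws or accuracy after training. (ii) The constants in Theorems 3.4(b) and 4.2 grow at least exponentially with depth, so Theorem 4.2 settles the dependence on the graph but is not yet practical. (iii) The upper bound in Theorem 3.4(b) does not cover output gradients that vary from node to node.

## References

- DeZoort, G. and Hanin, B. Principles for initialization and architecture selection in graph neural networks with ReLU activations. arXiv:2306.11668, 2023.
- Eden, T., Ron, D., and Seshadhri, C. Sublinear time estimation of degree distribution moments: The degeneracy connection. *ICALP*, 2017.
- Feige, U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
- Glorot, X. and Bengio, Y. Understanding the difficulty of training deep feedforward neural networks. *AISTATS*, 2010.
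- Goldreich, O. and Ron, D. Approximating average parameters of graphs. *Random Struct. Algorithms*, 2008.
- Gonen, M., Ron, D., and Shavitt, Y. Counting stars and other small subgraphs in sublinear-time. *SIAM J. Discrete Math.*, 2011.
- Hamilton, W., Ying, R., and Leskovec, J. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- He, K., Zhang, X., Ren, S., and Sun, J. Delving deep into rectifiers. *ICCV*, 2015.
- Jaiswal, A., et al. Old can be gold: Better gradient flow can make vanilla-GCNs great again. *NeurIPS*, 2022.
- Kelesis, D., Fotakis, D., and Paliouras, G. Reducing oversmoothing through informed weight initialization in graph neural networks. arXiv:2410.23830, 2024.
- Keriven, N. Backward oversmoothing: Why is it hard to train deep graph neural networks? arXiv:2505.16736, 2025.
- Kipf, T. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
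- Li, J., Song, Y., Song, X., and Wipf, D. On the initialization of graph neural networks. *ICML*, 2023. arXiv:2312.02622.
- Littlewood, J. E. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1930.
- Luan, S. On addressing the limitations of graph neural networks. arXiv:2306.12640, 2023.
- Mishkin, D. and Matas, J. All you need is a good init. *ICLR*, 2016.
- Rubin, D. B. Comment on "The calculation of posterior distributions by data augmentation". *J. Amer. Statist. Assoc.*, 1987.
- Sato, R., Yamada, M., and Kashima, H. Constant time graph neural networks. *ACM TKDD*, 2022.
- Veach, E. and Guibas, L. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Wang, S., Chen, Y., Zhang, Y., Sun, R., and Ding, T. Exploring and improving initialization for deep graph neural networks: A signal propagation perspective. *TMLR*, 2025.
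- Xu, K., et al. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

## A Proofs

A *walk* is a sequence $p=(p_0,\dots,p_r)$ with $p_{u+1}\in\mathbb N(p_u)$. Its weight is $w(p)=\prod_{u<r}\widetilde A_{p_up_{u+1}}$. Thus $a_r(i)$ is the total weight of the walks of length $r$ that start at $i$.

By positive homogeneity of $\sigma$, passing from Kaiming initialization to gains $(c_l)$ multiplies $h^l$ by $\sqrt{c_l}$ and $\partial f/\partial h^l$ by $\sqrt{c_L/c_l}$. It therefore suffices to prove the Gaussian statements of Lemmas 3.1 and 3.2 for Kaiming weights.

### A.1 Proof of Lemma 3.1

Fix vectors $y,z$ and let $W$ be a Kaiming matrix. Let $Y,Z$ be the first coordinates of $yW$ and $zW$. Then $\mathbb E[YZ]=2\langle y,z\rangle$, and $(Y,Z)$ has the same law as $(-Y,-Z)$. Hence
$$\mathbb E\langle\sigma(yW),\sigma(zW)\rangle=\tfrac12\mathbb E\max(YZ,0)\ge\langle y,z\rangle, \tag{2}$$
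with equality when $y=z$. Expanding the square gives
$$\mathbb E|\sigma(yW)|^2=|y|^2,\qquad \mathbb E|\sigma(yW)-\sigma(zW)|^2\le|y-z|^2. \tag{3}$$

By (3) and Minkowski's inequality,
$$(\mathbb E|h_i^{l+1}|^2)^{1/2}\le\sum_j\widetilde A_{ij}(\mathbb E|h_j^l|^2)^{1/2}.$$
Since $|x_j|\le1$, induction gives $\mathbb E|h_i^l|^2\le a_l(i)^2$.

Let $C^l_{ij}=\mathbb E\langle h_i^l,h_j^l\rangle$. By (2), $C^{l+1}\ge\widetilde AC^l\widetilde A$ entrywise. The entries of $\widetilde A$ are nonnegative, so we may iterate:
$$C_{ii}^l\ge\Big|\sum_j(\widetilde A^l)_{ij}x_j\Big|^2\ge\Big(\sum_j(\widetilde A^l)_{ij}\langle x_j,e\rangle\Big)^2\ge\beta^2a_l(i)^2 .$$

For constant features, put $\varphi_0=x$ and $\varphi_{l+1}=\sigma(\varphi_lW^l)$. The identity $h_i^l=a_l(i)\varphi_l$ follows by induction from $a_l(i)>0$ and homogeneity. ∎

### A.2 Proof of Lemma 3.2

The case $l=L$ is immediate, since $B_L=\mathbb E|v|^2=1$. Fix $l<L$, a node $j$, and an independent standard Gaussian row vector $\xi$. Let $\delta(y)$ be the indicator vector of the positive coordinates of $y$. For a walk $p=(p_l,\dots,p_L)$ with $p_l=j$, define
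$$\xi_p^l=\psi^l=\xi,\qquad \xi_p^{r+1}=\delta(z^r_{p_{r+1}}W^r)\odot(\xi_p^rW^r),\qquad\psi^{r+1}=\psi^rW^r,$$
where $\odot$ is the coordinatewise product. Put $\zeta=\sum_pw(p)\xi_p^L$. By the chain rule, $(\partial f/\partial h_j^l)\,\xi^\top=\zeta v^\top$. Squaring and taking expectations gives $\mathbb E|\partial f/\partial h_j^l|^2=\mathbb E|\zeta|^2$.

For fixed $y,y',z$, the symmetry $W\mapsto-W$ gives
$$\mathbb E\langle\delta(zW)\odot(yW),\,y'W\rangle=\mathbf 1\{z\ne0\}\langle y,y'\rangle .$$
We apply this in layer $r$, conditionally on $\xi$ and the earlier layers. We take $z=z^r_{p_{r+1}}$, $y=\xi_p^r$, and $y'$ equal to either $\xi_p^r$ or $\psi^r$.

For $r>l$ the indicator can be dropped. Indeed, $\xi_p^r\ne0$ implies $h^r_{p_r}\ne0$. This implies $z^r_{p_{r+1}}\ne0$, because all embeddings in layer $r$ are nonnegative. For $r=l$, the vector $\xi$ is independent of $z^l$. Therefore
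$$\mathbb E|\xi_p^L|^2=\mathbb E\langle\xi_p^L,\psi^L\rangle=\Pr(z^l_{p_{l+1}}\ne0).$$

This probability is at least $1/2$. To see this, note that alignment gives $z_i^0\neq0$ for all $i$. Given $z_i^r\ne0$, we have $h_i^{r+1}\ne0$ with probability $1-2^{-m}$, and then $z_i^{r+1}\ne0$ by the self-loop. So the probability is at least $1-L2^{-m}\ge1/2$.

Minkowski's inequality now gives $\mathbb E|\zeta|^2\le a_{L-l}(j)^2$. Since $\mathbb E|\psi^L|^2=2^{L-l}$, Cauchy–Schwarz gives
$$\mathbb E|\zeta|^2\ge2^{-(L-l)}\big(\mathbb E\langle\zeta,\psi^L\rangle\big)^2\ge2^{-L-2}a_{L-l}(j)^2 .$$
For constant features all nodes have the same gates, so all $\xi_p^L$ coincide and $\mathbb E|\zeta|^2\ge a_{L-l}(j)^2/2$. Averaging over $j$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

The claims about $F_l$ follow from the bounds on $s_L$, Lemma 3.1 and the monotonicity of $s_l$.

**The bound for all graphs.** Put $S=ns_L$, $R=\sum_i\sqrt{d_i}$ and $V=\sum_id_i$. Let $\sum'$ denote the sum over the $V$ ordered pairs $(i,j)$ with $j\in\mathbb N(i)$. Then
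$$\sum\nolimits'(d_id_j)^{-1/4}\le\sum\nolimits'\tfrac12\big(d_i^{-1/2}+d_j^{-1/2}\big)=R,\qquad\sum\nolimits'(d_id_j)^{1/2}\le R^2 .$$
Hölder's inequality gives
$$V\le\Big(\sum\nolimits'(d_id_j)^{-1/4}\Big)^{2/3}\Big(\sum\nolimits'(d_id_j)^{1/2}\Big)^{1/3}\le R^{4/3}. \tag{4}$$

Since $\widetilde A$ is symmetric and fixes $\sqrt d$, we have $a_l^\top\sqrt d=R$. By Cauchy–Schwarz,
$$ns_l\ge R^2/V\quad\text{for every }l. \tag{5}$$
Combining (5) with (4), and with $V\le n\Delta$, gives $R^2\le\min\{S^3,\,n\Delta S\}$.

The walk that stays at $i$ shows that $a_L(i)\ge d_i^{-L}$. A second use of Hölder's inequality gives
$$n^{4L+1}\le\Big(\sum_id_i^{-2L}\Big)\Big(\sum_id_i^{1/2}\Big)^{4L}\le S\cdot\min\{S^3,\,n\Delta S\}^{2L}.$$
The two terms of the minimum yield $s_L\ge n^{-2L/(6L+1)}$ and $s_L\ge\Delta^{-2L/(2L+1)}$. Hence $s_L\ge1/\Gamma_L$.

**The extremal graph $G_L$.** Write $\Gamma=\Gamma_L$. If $\Gamma<8$, the edgeless graph suffices, so assume $\Gamma\ge8$. Set
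$$y=\Gamma^{1/(2L)},\qquad b=\lfloor y\rfloor,\qquad t=\lfloor\Gamma/8\rfloor,\qquad g=\Big\lfloor\frac{n-1}{2b(t+1)}\Big\rfloor .$$
The definition of $\Gamma$ gives $n\ge y\Gamma^3$ and $\Delta\ge y\Gamma$. Also $\Gamma/16\le t\le\Gamma/8$. Finally $g\ge64t^2$, because $(n-1)/(2b(t+1))\ge n/(8bt)\ge\Gamma^3/(8t)$.

The graph has two sides, $+$ and $-$, and three kinds of nodes.

1. *Hubs.* Each side has groups $U_\alpha^\pm$ of $b$ hubs, indexed by $\alpha\in\mathbb Z_g$. Two distinct hubs on the same side are adjacent when their indices have cyclic distance at most $t^2$.
2. *Outer nodes.* For each *block* $(\alpha,j)\in\mathbb Z_g\times\{1,\dots,t\}$ there are two groups $O^\pm_{\alpha,j}$ of $b$ nodes. Join $O^+_{\alpha,j}$ completely to $U^+_\alpha$, and $O^-_{\alpha,j}$ completely to $U^-_{\alpha+j}$.
3. *Path nodes.* The remaining nodes number between $1$ and $2b(t+1)$. They form the interior of a path from a $+$ hub to a $-$ hub.

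There are $2bg\le n/t$ hubs, and at most as many path nodes. So the set $O$ of outer nodes has size $2bgt\ge n/3$. Outer nodes have $d_i=b+1$, path nodes have $d_i=3$, and hubs have $bt^2\le d_i\le5bt^2$. Thus
$$V/n\le3b+5bt\le8bt\le y\Gamma\le\Delta,$$
and $G_L\in\mathcal G(n,\Delta)$.

No two outer nodes are adjacent, and each hub has $bt$ outer neighbors. Hence $\widetilde A\mathbf 1_O=(b+1)^{-1}\mathbf 1_O+\eta$, where $\eta$ is supported on the hubs and
$$0\le\eta(i)\le\frac{bt}{\sqrt{(b+1)bt^2}}\le1 .$$
Iterating this identity, and using $\|\widetilde A\|=1$ and $b+1\ge\max\{2,y\}$, we get
$$\|\widetilde A^L\mathbf 1_O\|\le(b+1)^{-L}\sqrt n+2\|\eta\|\le\sqrt{n/\Gamma}+2\sqrt{n/t}.$$
Also $\|\widetilde A^L(\mathbf 1-\mathbf 1_O)\|\le\sqrt{2n/t}$. Since $t\ge\Gamma/16$,
$$\sqrt{s_L}\le(9+4\sqrt2)/\sqrt\Gamma<15/\sqrt\Gamma .$$
This proves the theorem.

For later use, (5) gives $s_l\ge(n/3)^2b/(8btn^2)=1/(72t)$ for all $l$. So on $G_L$,
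$$\frac1{9\Gamma_L}\le s_l\le\frac{225}{\Gamma_L}\qquad\text{for all }l\ge L. \tag{6}$$
∎

### A.4 Proof of Theorem 3.4

(a) The claim is trivial if $\Gamma_k<8$. Otherwise take the graph $G_k$ of Appendix A.3, with constant features. By Lemmas 3.1 and 3.2,
$$\tfrac12c_Ls_ls_{L-l}\le F_lB_l\le c_Ls_ls_{L-l}.$$
Each of $k$, $L-k$ and $L$ is at least $k$, so (6) for $G_k$ gives
$$\operatorname{osc}(F)\operatorname{osc}(B)\ge\frac{F_0B_0}{F_kB_k}\ge\frac{s_L}{2s_ks_{L-k}}\ge\frac{\Gamma_k}{18\cdot225^2}\ge10^{-6}\Gamma_k .$$

(b) Put $\rho_l=s_ls_{L-l}/s_L$. By the spectral theorem, $s_l=\int\lambda^{2l}\,d\mu(\lambda)$ for a probability measure $\mu$. Hölder's inequality gives $s_l\le s_L^{l/L}$, so $\rho_l\le1$. Monotonicity and Theorem 3.3 give $\rho_l\ge s_{\min(l,L-l)}\ge s_k\ge1/\Gamma_k$.

The stated gains satisfy $c_0=1$, $c_ls_l=\rho_l^\theta$ and $s_{L-l}c_L/c_l=\rho_l^{1-\theta}$. Lemmas 3.1 and 3.2 finish the proof. ∎

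### A.5 Proof of Theorem 4.1

A random walk from $p_0$ follows $p=(p_0,\dots,p_r)$ with probability
$$\prod_{u<r}d_{p_u}^{-1}=w(p)\sqrt{d_{p_r}/d_{p_0}}. \tag{7}$$
With a uniform start and $r=2l$, the walk $p$ therefore contributes
$$\frac{w(p)}n\cdot\frac{2d_{p_{2l}}}{d_{p_0}+d_{p_{2l}}}$$
to $\mathbb EY_l$. Reversal preserves the weight and the midpoint of a walk. The last factor averages to one over a walk and its reverse. The walks with midpoint $i$ have total weight $a_l(i)^2$. Together with $0<Y_l\le1$, this gives
$$\mathbb E\big[Y_l\mathbf 1\{p_l=i\}\big]=a_l(i)^2/n,\qquad\mathbb EY_l=s_l,\qquad\operatorname{Var}Y_l\le s_l . \tag{8}$$

Run $N$ independent walks of length $2L$ from uniform nodes. Each costs at most $4L+1\le5L$ queries. Let $\hat s_l$ be the average of $Y_l$ over their prefixes of length $2l$, and put $\tau=3L/N$. By Chebyshev's inequality and a union bound, with probability at least $2/3$,
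$$|\hat s_l-s_l|\le\sqrt{\tau s_l}\le(s_l+\tau)/2\qquad\text{for all }1\le l\le L.$$
Define
$$s_l^+=2\hat s_l+\tau,\qquad s_l^-=\max\{(2\hat s_l-\tau)/3,\ 1/\Gamma_L\}.$$
On the event above, $s_l^-\le s_l\le s_l^+$. Moreover,
$$s_l^+\le3s_l^-+2\tau\le(3+6L\Gamma_L/N)\,s_l^- .$$
Output $c_l=\beta^{-1}(s_l^+s_l^-)^{-1/2}$. By Lemma 3.1,
$$\beta\sqrt{s_l^-/s_l^+}\le F_l\le\beta^{-1}\sqrt{s_l^+/s_l^-},$$
which is the claim. ∎

### A.6 Proof of Theorem 4.2

Fix $1\le l\le L$ and use Kaiming weights. For $0\le r\le l$, define
$$u_i^r=\frac{h_i^r}{a_r(i)},\qquad\mu_r(i)=\frac{a_r(i)\,a_{2l-r}(i)}{ns_l},$$
and for $r\ge1$ define $Q_r(i,j)=\widetilde A_{ij}a_{r-1}(j)/a_r(i)$. Each $\mu_r$ is a probability vector and each $Q_r$ is a stochastic matrix. Direct substitution gives
$$\mu_rQ_r=\mu_{r-1},\qquad u_i^r=\sigma\Big(\sum_jQ_r(i,j)\,u_j^{r-1}W^{r-1}\Big).$$

The Kaiming forward variance equals $s_l\omega_l$, where $\omega_l=\sum_i\mu_l(i)\,\mathbb E|u_i^l|^2$. By Lemma 3.1, $\mathbb E|u_i^r|^2\le1$ and $\omega_l\ge\beta^2$. We will estimate $s_l$ and $\omega_l$ to relative error $\varepsilon/10$. The parameters are
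$$\gamma=\frac{\varepsilon\beta^2}{20},\quad M=\Big\lceil\frac{4L^2}{\gamma^2}\Big\rceil,\quad T=\Big\lceil\frac{9L\,6^L}{\gamma^2}\Big\rceil,\quad J=2TM^L,\quad N=\lceil81L^2J^2\Gamma_L\rceil .$$

**Step 1: ideal trees.** Label a complete $M$-ary tree of height $l$ with graph nodes as follows. The root's label has law $\mu_l$. A vertex at height $r$ with label $i$ gives its children independent labels with law $Q_r(i,\cdot)$. Every label at height $r$ then has law $\mu_r$.

Draw Kaiming weights independently of the labels. Give a leaf with label $j$ the value $\hat u=x_j$. Give a vertex at height $r\ge1$ the value $\hat u=\sigma(\bar uW^{r-1})$, where $\bar u$ is the average value of its children. We claim that, conditionally on a vertex at height $r$ having label $i$,
$$\mathbb E|\hat u|^2\le1,\qquad\mathbb E|\hat u|^4\le6^r,\qquad\big(\mathbb E|\hat u-u_i^r|^2\big)^{1/2}\le r/\sqrt M. \tag{9}$$

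All three bounds hold at $r=0$, and we argue by induction. The first follows from (3) and convexity. The second follows from convexity and the bound
$$\mathbb E|\sigma(yW)|^4\le\mathbb E\,\sigma(Y)^4=6|y|^4,\qquad Y\sim\mathcal N(0,2|y|^2).$$

For the third, let $j_1,\dots,j_M$ be the labels of the children. By (3), it suffices to bound the $L^2$ norm of
$$\Big(\bar u-\frac1M\sum_{\kappa=1}^M u_{j_\kappa}^{r-1}\Big)+\Big(\frac1M\sum_{\kappa=1}^M u_{j_\kappa}^{r-1}-\sum_jQ_r(i,j)\,u_j^{r-1}\Big).$$
The first term has norm at most $(r-1)/\sqrt M$ by induction. Given the weights, the second is the error of a mean of $M$ independent samples. Its second moment is therefore at most $M^{-1}\sum_jQ_r(i,j)\,\mathbb E|u_j^{r-1}|^2\le1/M$. This proves (9).

At the root, (9) gives $\big|\mathbb E|\hat u|^2-\omega_l\big|\le2l/\sqrt M\le\gamma$. Let $\hat\omega_l$ be the average of the root's $|\hat u|^2$ over $T$ independent trees, each with fresh weights. By Chebyshev's inequality,
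$$|\hat\omega_l-\omega_l|\le2\gamma\le\varepsilon\omega_l/10$$
except with probability at most $6^L/(T\gamma^2)\le1/(9L)$. The trees have at most $J$ vertices in total.

**Step 2: sampling the labels.** Let $\pi$ be a nonnegative vector with sum $Z>0$. Let $\hat\pi$ be a nonnegative unbiased estimate of $\pi$, with sum $\hat Z>0$. A sample from $\hat\pi/\hat Z$ has law $\mathbb E[\hat\pi/\hat Z]$, and
$$\Big\|\mathbb E\frac{\hat\pi}{\hat Z}-\frac\pi Z\Big\|_1\le\mathbb E\Big\|\frac{\hat\pi}{\hat Z}-\frac{\hat\pi}Z\Big\|_1=\mathbb E\Big|1-\frac{\hat Z}Z\Big|\le\frac{\sqrt{\operatorname{Var}\hat Z}}Z. \tag{10}$$

*Roots.* Run $N$ walks of length $2l$ from uniform nodes. Choose one with probability proportional to $Y_l$, and return its midpoint. By (8) and (10), the law of the result is within $(Ns_l)^{-1/2}$ of $\mu_l$ in total variation.

*Children.* Given a parent at height $r$ with label $i$, run $N$ walks of length $r$ from $i$. Give each walk $p$ the score $\sqrt{d_i/d_{p_r}}$. Choose one with probability proportional to its score, and return $p_1$.

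By (7), the expectation of the score times $\mathbf 1\{p_1=j\}$ is $\widetilde A_{ij}a_{r-1}(j)=a_r(i)Q_r(i,j)$. The second moment of the score is
$$\nu_r(i)=\sum_j(\widetilde A^r)_{ij}\sqrt{d_i/d_j}.$$
By (10), the law of the result is within $\sqrt{\nu_r(i)/N}\,/a_r(i)$ of $Q_r(i,\cdot)$.

This error may be large for some $i$, but it is small on average under $\mu_r$. Indeed, $\widetilde A\sqrt d=\sqrt d$ gives $\sum_i\nu_r(i)=n$. Also $2l-r\ge l$ gives $\|a_{2l-r}\|^2\le ns_l$. By Cauchy–Schwarz,
$$\sum_i\mu_r(i)\frac{\sqrt{\nu_r(i)/N}}{a_r(i)}=\frac{\sum_ia_{2l-r}(i)\sqrt{\nu_r(i)}}{ns_l\sqrt N}\le\frac1{\sqrt{Ns_l}}\le\frac1{9LJ}, \tag{11}$$
where the last step uses Theorem 3.3.

Generate the labels from the roots downward, with fresh walks for each label. Couple each label optimally with its ideal counterpart, as long as all earlier labels agree. The probability that the first disagreement occurs at a given vertex is at most its total variation error, averaged over the ideal label of its parent. By (11) this is at most $1/(9LJ)$, and the same bound holds at a root. So the sampled trees equal the ideal ones except with probability at most $1/(9L)$.

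**Step 3: the output.** Estimate $s_l$ by the average $\hat s_l$ of $N$ fresh copies of $Y_l$. By (8), its relative error exceeds $\varepsilon/10$ with probability at most $100\Gamma_L/(\varepsilon^2N)\le1/(9L)$.

Carry out these steps for each $l$, and output $c_l=1/(\hat s_l\hat\omega_l)$, or $c_l=1$ if the denominator vanishes. The total failure probability is at most $L\cdot3/(9L)=1/3$. When no step fails,
$$F_l=\frac{s_l\omega_l}{\hat s_l\hat\omega_l}\in\big[(1+\varepsilon/10)^{-2},(1-\varepsilon/10)^{-2}\big]\subset\big[(1+\varepsilon)^{-1},1+\varepsilon\big].$$
The number of queries, including the features at the leaves, is
$$O(L^2JN)=O(L^4J^3\Gamma_L)=\big(2L/(\varepsilon\beta)\big)^{O(L)}\,\Gamma_L .$$
∎

### A.7 Proof of Theorem 5.1

Write $\Gamma=\Gamma_L$ and $\rho=700K^2/\Gamma$. Necessarily $K\ge1$. If $\rho>1$ the claim already holds, so assume $\rho\le1$. Then $\Gamma\ge8$, and we may take the graph $G=G_L$ of Appendix A.3. All graphs below carry the same constant features.

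**Switching.** To *switch* the block $(\alpha,j)$, delete the edges between its outer nodes and the hubs. Then join $O^+_{\alpha,j}$ completely to $O^-_{\alpha,j}$, and $U^+_\alpha$ completely to $U^-_{\alpha+j}$.

Each affected node loses $b$ neighbors and gains $b$, so no degree changes. Since $t\le g$, different blocks use different pairs of hub groups, and $G$ has no edges between hubs on opposite sides. Switching any set of blocks therefore gives a simple graph in $\mathcal G(n,\Delta)$.

In the adjacency lists, put each new neighbor in a position vacated by the same block. The answer to any given neighbor query or adjacency test then depends on the state of at most one block. We say that the query *touches* that block. Since the degrees are known, a uniform edge sample can be simulated with one neighbor query.

**The two inputs need different weights.** There are $gt\ge64t\ge4\Gamma$ blocks, so $\rho gt\ge1$. Form $G'$ by switching a uniformly random set of $\lceil\rho gt\rceil$ blocks. Each block is switched with probability at most $2\rho$.

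The $2b$ outer nodes of a switched block form a regular connected component, on which $a_L=1$. Hence
$$s_L(G')\ge\frac{2b\rho gt}n\ge\frac\rho3>\frac{225K^2}\Gamma\ge K^2s_L(G).$$
By Lemma 3.1, every initialization has $F_L=s_L\,\mathbb E|\varphi_L|^2$, and the second factor is the same on $G$ and $G'$. So no initialization is $K$-stable on both.

**The two inputs look alike.** Fix the random choices of the initializer and run it on $G$. It touches at most $q$ blocks. With probability at least $1-2\rho q$ over $G'$, none of them is switched. In that case the run on $G'$ is identical and returns the same initialization, so at most one of the two runs succeeds.

Averaging over the random choices, the success probabilities on $G$ and $G'$ sum to at most $1+2\rho q$. By hypothesis they sum to at least $4/3$. Thus
$$q\ge\frac1{6\rho}=\frac{\Gamma}{4200K^2}.$$
∎
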